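\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Critical lengths for KP-II with one and two inputs]{Critical lengths for the linear KP-II equation on a square: a short proof with two inputs and a counterexample with one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano-Filho, Gallego and Mu\~noz stated that the linear Kadomtsev--Petviashvili II equation on a square of side $L$ is exactly controllable in $L^2$ by one Neumann input of class $L^2$, provided that $L$ lies outside an explicit set $\mathcal R$. They later added a second input and left the one-input statement open. We show that this statement is false for every length and every time. We then give a short, self-contained proof of the corrected theorem and of the stabilization theorem. Exact controllability with two inputs in any given time, and uniform exponential stability under a Neumann feedback of gain $|\alpha|<1$, each hold if and only if $L\notin\mathcal R$. The proof uses neither the Aubin--Lions lemma nor the Paley--Wiener theorem.
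\end{abstract}

\maketitle

\section{Introduction}

Long waves of small amplitude in a shallow channel are described by the Korteweg--de Vries (KdV) equation. Kadomtsev and Petviashvili \cite{KP} allowed such waves to vary slowly in the transverse direction. When surface tension is weak, their model is the KP-II equation
\[
u_t+u_x+uu_x+u_{xxx}+\partial_x^{-1}u_{yy}=0 .
\]
This note concerns the boundary control of its linearization at $u=0$.

\subsection{Problem setting}
Let $\Omega=(0,L)\times(0,L)$ and $\partial_x^{-1}u=-\int_x^Lu(s,y,t)\,ds$. Following \cite{CGM1,CGM2}, consider
\begin{equation}\label{eq:KP}
\begin{cases}
u_t+u_x+u_{xxx}+\partial_x^{-1}u_{yy}+g_y(y,t)=0 &\text{in }\Omega\times(0,T),\\
u=0 &\text{on }\partial\Omega\times(0,T),\\
u_x(L,y,t)=h(y,t) &\text{on }(0,L)\times(0,T),\\
u(\cdot,\cdot,0)=u_0 &\text{in }\Omega .
\end{cases}
\end{equation}
The input $h$ is a Neumann datum. The input $g$ is the value at $x=L$ of the transverse flux $\partial_x^{-1}u_y+g$. The \emph{one-input system} is the case $g=0$.

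\medskip
\noindent\textbf{Problem A.} \emph{For which $L$ can every state in $L^2(\Omega)$ be steered to every other one in time $T$, either by $h$ alone or by $(h,g)$?}
\medskip

For stabilization, the inputs are chosen as
\begin{equation}\label{eq:fb}
g=0,\qquad h(y,t)=-\alpha u_x(0,y,t),\qquad \alpha\in\mathbb R .
\end{equation}

\medskip
\noindent\textbf{Problem B.} \emph{For which $L$ does the energy $E(t)=\frac12\int_\Omega|u|^2\,dx\,dy$ of \eqref{eq:KP}--\eqref{eq:fb} decay exponentially, uniformly in the data?}

\subsection{Background}
Rosier \cite{Rosier} proved that the linear KdV equation on an interval is exactly controllable by one Neumann input unless the length belongs to a countable critical set. Faminskii \cite{Fam} obtained a one-input result of this kind for the Zakharov--Kuznetsov equation on a rectangle. For KP-II, Rivas and Sun \cite{RS} studied internal control on the torus, and Gallego and Mu\~noz \cite{GM} studied stabilization under other transverse boundary conditions.

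The closest work is that of Capistrano-Filho, Gallego and Mu\~noz, who found the set $\mathcal R$ below. Two versions of their paper must be distinguished. The main theorem of \cite{CGM1}, Theorem~1.1 there, asserts exact controllability of the one-input system for $L\notin\mathcal R$. Its proof deduces that a sequence of initial data is Cauchy from an estimate that contains the trace $\partial_x^{-1}u_y(0,y,t)$, and this trace is not observed. The revision \cite{CGM2} recognizes the difficulty, introduces the input $g$, states the theorem with two inputs, and lists the one-input case as an open problem.

\subsection{Notations and main results}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(0,L)$ or $L^2(\Omega)$. Functions are complex valued. Since all coefficients are real, the theorems hold equally for real-valued data and inputs.

For positive integers $m_1,m_2,m_3$, put
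\[
\mathfrak a=m_1+2m_2+m_3,\qquad
\Delta=\mathfrak a^2+2m_1^2+2m_3^2,\qquad
\Pi=(\mathfrak a^2-4m_1^2)(\mathfrak a^2-4m_3^2).
\]
The critical set of \cite{CGM1,CGM2} is
\begin{equation}\label{eq:R}
\mathcal R=\Big\{\pi\sqrt{\Delta/2}\ :\ |m_1-m_3|>2m_2,\ \ -\frac{\Pi}{8\Delta}=n^2\text{ for some }n\in\mathbb N^*\Big\}.
\end{equation}
As in those papers, solutions of \eqref{eq:KP} are taken in the sense of transposition (Definition~\ref{def:sol}).

The one-input theorem of \cite{CGM1} cannot be proved, because its conclusion fails for all $L$ and $T$.

\begin{theorem}[One input]\label{th:one}
For every $L>0$ there is a real function $u_*\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, with the following property. For all $T>0$, $u_0\in L^2(\Omega)$ and $h\in L^2((0,L)\times(0,T))$, the solution of \eqref{eq:KP} with $g=0$ satisfies $u(T)\ne u_*$.
\end{theorem}

We prove in full the statement that replaces it, \cite[Theorem~1.1]{CGM2}, together with the answer to Problem~B, \cite[Theorem~1.2]{CGM2}. These two results are due to the authors of \cite{CGM2}; our contribution is the shorter proof.

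\begin{theorem}[Two inputs]\label{th:two}
Let $L,T>0$. Then $L\notin\mathcal R$ if and only if, for all $u_0,u_T\in L^2(\Omega)$, there are $h,g\in L^2((0,L)\times(0,T))$ such that the solution of \eqref{eq:KP} satisfies $u(T)=u_T$.
\end{theorem}

\begin{theorem}[Stabilization]\label{th:stab}
Let $L>0$ and $|\alpha|<1$. Then $L\notin\mathcal R$ if and only if there are $C,\omega>0$ such that every solution of \eqref{eq:KP}--\eqref{eq:fb} with $u_0\in L^2(\Omega)$ satisfies $E(t)\le Ce^{-\omega t}E(0)$ for $t\ge0$.
\end{theorem}

Both follow from one fact about the semigroup $S$ of \eqref{eq:KP}--\eqref{eq:fb}: for $|\alpha|<1$ and $T>0$, one has $\|S(T)\|<1$ exactly when $L\notin\mathcal R$. The proofs in \cite{CGM1,CGM2} rest on compactness--uniqueness and the Paley--Wiener theorem. Ours is simpler in three places.
\begin{enumerate}
\item We expand in a sine series in $y$ from the outset. One inequality then shows that the high modes have small norm and that each mode is compact. This replaces the two-dimensional compact embedding, the theorems of Aubin--Lions and Simon, and the passage to the limit in the equation, all used in \cite{CGM1}.
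\item The overdetermined spectral problem is solved by uniqueness for an ordinary differential equation. No Fourier transform or entire function is needed.
\item The controllability Gramian equals $I-S(T)S(T)^*$. A geometric series therefore gives the control, and a single argument covers both problems.
\end{enumerate}
Theorem~\ref{th:one} comes from an explicit solution on a half-strip, with profile $e^{-ax}(1-\cos bx)$, whose Neumann trace is zero.

Several ingredients are borrowed. The multiplier identity goes back to Kato \cite{Kato} and Rosier \cite{Rosier}, and its KP-II form is in \cite{CGM1}. That paper also contains an interpolation inequality similar to \eqref{eq:interp}, the sine expansion of the spectral problem, and the computation with the roots that ends Lemma~\ref{le:ode}. Transverse expansions of the evolution are used in \cite{Fam,RS}. For KdV, compactness of the semigroup is known; see \cite[Lemma~2.4]{KX}. The invariant subspace argument in Lemma~\ref{le:eig} is a form of the one of Bardos, Lebeau and Rauch \cite{BLR}; see also \cite{Rosier,DO}. The control is that of Lions' Hilbert Uniqueness Method \cite{Lions}, and deriving it from decay is in the spirit of Russell's principle \cite{Russell}. Testing observability on approximate eigenfunctions is the idea of the necessary condition of Russell and Weiss \cite{RW}. None of these results is assumed below. We use only textbook facts on semigroups and compact operators.

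\subsection{Paper's outline}
Section~\ref{sec:wp} constructs the solutions. Section~\ref{sec:obs} studies observation by two traces and by one. The three theorems are deduced in Section~\ref{sec:control}, and Section~\ref{sec:final} collects some remarks.

\section{Well-posedness for the KP-II}\label{sec:wp}

\subsection{Homogeneous system and feedback}
Fix $|\alpha|\le1$; the homogeneous system is the case $\alpha=0$. Put
\[
\varphi_n(y)=\sqrt{\tfrac2L}\,\sin\frac{n\pi y}{L},\qquad
\mu_n=\Big(\frac{n\pi}{L}\Big)^2,\qquad
Jp(x)=\int_x^Lp(s)\,ds .
\]
The operator $J$ is compact on $L^2(0,L)$. For $u=p(x,t)\varphi_n(y)$, the system \eqref{eq:KP}--\eqref{eq:fb} reads $p_t=A_np$, where $A_np=-p'-p'''-\mu_nJp$ has domain
\[
D=\{p\in H^3(0,L):\ p(0)=p(L)=0,\ p'(L)=-\alpha p'(0)\}.
\]

\begin{lemma}\label{le:gen}
For $p\in D$ and every real affine function $w(x)$,
\begin{equation}\label{eq:mult}
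\begin{split}
-2\re\langle A_np,wp\rangle={}&\big(w(0)-\alpha^2w(L)\big)|p'(0)|^2+w(0)\mu_n|Jp(0)|^2\\
&+w'\big(3\|p'\|^2+\mu_n\|Jp\|^2-\|p\|^2\big).
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:energy}
-2\re\langle A_np,p\rangle=(1-\alpha^2)|p'(0)|^2+\mu_n|Jp(0)|^2 .
\end{equation}
Moreover, $A_n$ generates a contraction semigroup $S_n$ on $L^2(0,L)$.
\end{lemma}

\begin{proof}
Since $p(0)=p(L)=Jp(L)=0$ and $(Jp)'=-p$, integration by parts gives
\begin{align*}
2\re\langle p',wp\rangle&=-w'\|p\|^2,\\
2\re\langle p''',wp\rangle&=3w'\|p'\|^2+w(0)|p'(0)|^2-w(L)|p'(L)|^2,\\
2\re\langle Jp,wp\rangle&=w'\|Jp\|^2+w(0)|Jp(0)|^2 .
\end{align*}
This proves \eqref{eq:mult} and \eqref{eq:energy}. Thus $A_n$ is dissipative, and $I-A_n$ is injective.

The map $\partial_x^3:H^3\to L^2$ is onto with a three-dimensional kernel, and $D$ has codimension three in $H^3$. Hence $\partial_x^3:D\to L^2$ is Fredholm of index zero. So is its compact perturbation $I-A_n$, which is therefore onto. By the Lumer--Phillips theorem \cite[Chapter~1, Theorem~4.3]{Pazy}, a densely defined dissipative operator with this range property generates a contraction semigroup.
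\end{proof}

On $L^2(\Omega)$, define the contraction semigroup
\[
S(t)\sum_{n\ge1}p_n(x)\varphi_n(y)=\sum_{n\ge1}\big(S_n(t)p_n\big)(x)\,\varphi_n(y).
\]
By Parseval's identity,
\begin{equation}\label{eq:sup}
\|S(t)\|=\sup_{n\ge1}\|S_n(t)\| .
\end{equation}
Let $\mathcal D$ be the space of finite sums $\sum p_n\varphi_n$ with $p_n\in D$. It is dense and invariant, hence a core for the generator of $S$.

This is the semigroup of \cite{CGM1,CGM2}. Indeed, the operator $-\partial_x-\partial_x^3-\partial_x^{-1}\partial_y^2$ is defined there on the functions $u\in H^2(\Omega)$ with $u_{xxx}\in L^2(\Omega)$ that satisfy the boundary conditions. This domain contains $\mathcal D$, and the operator acts on the $n$-th coefficient as $A_n$. Its closure is thus the generator of $S$.

\subsection{Adjoint system}
In the rest of this section $\alpha=0$. Let $R$ denote the reflection $x\mapsto L-x$, acting on functions. Integration by parts and $J^*=RJR$ give $\langle A_np,Rq\rangle=\langle p,RA_nq\rangle$ for $p,q\in D$. Hence $\langle S_n(s)p,RS_n(t-s)q\rangle$ is independent of $s\in[0,t]$, and so
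\begin{equation}\label{eq:adj}
S(t)^*=RS(t)R .
\end{equation}
For $\theta_0\in R\mathcal D$, let $\theta(s)=S(s)^*\theta_0$ and define
\[
(\Psi\theta_0)(s)=\Big(\theta_x(L,\cdot,s),\ \int_0^L\theta_y(x,\cdot,s)\,dx\Big)\in U:=L^2(0,L)^2 .
\]
If $R\theta(s)=\sum p_n\varphi_n$, the two components are $-\sum p_n'(0)\varphi_n$ and $\sum Jp_n(0)\varphi_n'$. The functions $\varphi_n'$ are orthogonal and $\|\varphi_n'\|^2=\mu_n$. Therefore \eqref{eq:energy} gives
\begin{equation}\label{eq:trace}
\int_0^\tau\|(\Psi\theta_0)(s)\|_U^2\,ds=\|\theta_0\|^2-\|S(\tau)^*\theta_0\|^2,\qquad\tau>0 .
\end{equation}
So $\Psi$ extends to a contraction from $L^2(\Omega)$ to $L^2(0,\infty;U)$, and \eqref{eq:trace} holds for all $\theta_0\in L^2(\Omega)$. By polarization,
\begin{equation}\label{eq:gram}
\Psi^*\mathbf 1_{(0,\tau)}\Psi=I-S(\tau)S(\tau)^* .
\end{equation}

\subsection{Nonhomogeneous system}
Multiplying \eqref{eq:KP} by $\overline{\theta(\tau-t)}$ and integrating by parts over $\Omega\times(0,\tau)$ leads to the following definition.

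\begin{definition}\label{def:sol}
Let $u_0\in L^2(\Omega)$ and $F=(h,g)\in L^2(0,T;U)$. A function $u\in C([0,T];L^2(\Omega))$ solves \eqref{eq:KP} if, for all $\tau\in[0,T]$ and $\theta_0\in R\mathcal D$,
\begin{equation}\label{eq:transp}
\langle u(\tau),\theta_0\rangle=\langle u_0,S(\tau)^*\theta_0\rangle+\int_0^\tau\big\langle F(\tau-s),(\Psi\theta_0)(s)\big\rangle_U\,ds .
\end{equation}
\end{definition}

Put $F_\tau(s)=F(\tau-s)$ for $0<s<\tau$, and $F_\tau(s)=0$ for $s\ge\tau$. Since $R\mathcal D$ is dense, \eqref{eq:transp} is equivalent to
\begin{equation}\label{eq:sol}
u(\tau)=S(\tau)u_0+\Psi^*F_\tau .
\end{equation}
The right-hand side is continuous in $\tau$, because translations are continuous in $L^2$. Hence the solution exists and is unique. For $g=0$, \eqref{eq:transp} is the identity that defines solutions in \cite{CGM1}, where the test functions include $R\mathcal D$.

\section{Boundary observations}\label{sec:obs}

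\subsection{Observation by two traces}
In this subsection $|\alpha|<1$. By \eqref{eq:energy}, the loss $\|u_0\|^2-\|S(T)u_0\|^2$ is comparable to the sum of the squared $L^2$ norms of $u_x(0,\cdot,\cdot)$ and $\partial_x^{-1}u_y(0,\cdot,\cdot)$ on $(0,L)\times(0,T)$. Observability by these traces thus means precisely that $\|S(T)\|<1$.

\begin{theorem}\label{th:obs}
Let $|\alpha|<1$. If $L\notin\mathcal R$, then $\|S(T)\|<1$ for every $T>0$. If $L\in\mathcal R$, there is $z\ne0$ in $L^2(\Omega)$ such that $\|S(t)z\|=\|z\|$ for all $t\ge0$.
\end{theorem}

The proof has three steps, given by the next three lemmas.

\begin{lemma}\label{le:compact}
Let $T>0$ and $K=T+L/(1-\alpha^2)$. Then $S_n(T)$ is compact, and $\|S_n(T)\|^2\le K/(T\sqrt{\mu_n})$.
\end{lemma}

\begin{proof}
Let $p_0\in D$ and $p(t)=S_n(t)p_0$. The weight $w(x)=x+\alpha^2L/(1-\alpha^2)$ satisfies $w(0)=\alpha^2w(L)$ and $0\le w\le L/(1-\alpha^2)$ on $[0,L]$. The left-hand side of \eqref{eq:mult} equals $-\frac{d}{dt}\langle p,wp\rangle$. Integrating in time and using $\|p(t)\|\le\|p_0\|$, we get
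\[
\int_0^T\big(\|p_x\|^2+\mu_n\|Jp\|^2\big)\,dt\le K\|p_0\|^2 .
\]
Since $p$ vanishes at both endpoints,
\begin{equation}\label{eq:interp}
\|p\|^2=\langle p_x,Jp\rangle\le\|p_x\|\,\|Jp\| .
\end{equation}
Also $T\|p(T)\|^2\le\int_0^T\|p\|^2dt$, as $\|p(t)\|$ is nonincreasing. The Cauchy--Schwarz inequality now yields
\[
T\|S_n(T)p_0\|^2\le\sqrt K\,\|p_0\|\Big(\int_0^T\|JS_n(t)p_0\|^2dt\Big)^{1/2}\le\frac{K}{\sqrt{\mu_n}}\|p_0\|^2 .
\]
Both inequalities extend to $p_0\in L^2(0,L)$ by density, and the norm bound follows.

Suppose that $p_0^k\rightharpoonup0$ weakly. Since $J$ is compact, $\|JS_n(t)p_0^k\|\to0$ for every $t$, and these norms are uniformly bounded. By dominated convergence and the first inequality, $\|S_n(T)p_0^k\|\to0$. Thus $S_n(T)$ is compact.
\end{proof}

Next, for $\lambda\in\mathbb C$, consider the overdetermined problem
\begin{equation}\label{eq:spec}
\begin{cases}
v''''+v''+\lambda v'-\mu_nv=0,\\
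v=v'=v''=0\quad\text{at }x=0\text{ and at }x=L .
\end{cases}
\end{equation}
Under the substitution $v=Jp$, $p=-v'$, it is equivalent to
\begin{equation}\label{eq:specp}
p\in D,\qquad A_np=\lambda p,\qquad p'(0)=Jp(0)=0 .
\end{equation}

\begin{lemma}\label{le:eig}
If $\|S_n(T)\|=1$ for some $T>0$, then \eqref{eq:specp} has a nonzero solution for some $\lambda\in\mathbb C$.
\end{lemma}

\begin{proof}
For $t>0$, let
\[
N_t=\{p:\|S_n(t)p\|=\|p\|\}=\ker\big(I-S_n(t)^*S_n(t)\big).
\]
These spaces decrease as $t$ grows. By Lemma~\ref{le:compact} they have finite dimension, and $N_T\ne\{0\}$ because a compact operator attains its norm. Two of the uncountably many spaces $N_t$, $0<t\le T$, have the same dimension. So there are $0<s<t\le T$ with $N_s=N_t=:N\neq\{0\}$.

If $p\in N$, then $\|S_n(\cdot)p\|$ is constant on $[0,t]$. Hence $S_n(\tau)p\in N_s=N$ for $0\le\tau\le t-s$, and by iteration for all $\tau\ge0$. On the finite-dimensional space $N$, the semigroup is a matrix exponential. Therefore $N\subset D$, and $N$ contains an eigenvector $p$ of $A_n$. Its eigenvalue satisfies $|e^{\lambda t}|=1$, so $\re\lambda=0$. Then \eqref{eq:energy} gives $p'(0)=Jp(0)=0$.
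\end{proof}

\begin{lemma}\label{le:ode}
Problem \eqref{eq:spec} has a nonzero solution for some $n\ge1$ and $\lambda\in\mathbb C$ if and only if $L\in\mathcal R$.
\end{lemma}

\begin{proof}
Fix $n$ and $\lambda$, and regard the differential equation as posed on $\mathbb R$. We claim that \eqref{eq:spec} has a nonzero solution if and only if
\begin{equation}\label{eq:roots}
\text{the roots $r$ of $r^4+r^2+\lambda r-\mu_n$ are simple and all have the same $e^{rL}$.}
\end{equation}

Let $v\neq0$ solve \eqref{eq:spec}. Then $v'''(0)\ne0$. With $c=v'''(L)/v'''(0)$, the solutions $v(\cdot+L)$ and $cv$ have the same Cauchy data at $0$, so they are equal. The solutions $v,v',v'',v'''$ vanish at $0$ to the exact orders $3,2,1,0$, so they form a basis of the solution space. Hence \emph{every} solution $f$ satisfies
\begin{equation}\label{eq:floquet}
f(x+L)=cf(x).
\end{equation}
Taking $f=e^{rx}$ gives $e^{rL}=c$. A multiple root would give the solution $xe^{rx}$, which violates \eqref{eq:floquet} at $x=0$.

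Conversely, \eqref{eq:roots} implies \eqref{eq:floquet} for all solutions, with $c=e^{rL}$. The solution with Cauchy data $(0,0,0,1)$ at $0$ then solves \eqref{eq:spec}. This proves the claim.

Write the roots as $i\kappa_0,\dots,i\kappa_3$. By Vieta's formulas, \eqref{eq:roots} holds for some $\lambda$ if and only if there are four distinct numbers $\kappa_j$, with differences in $\frac{2\pi}{L}\mathbb Z$, such that
\[
\sum\kappa_j=0,\qquad\sum\kappa_j^2=2,\qquad\prod\kappa_j=-\mu_n .
\]
The differences are real, so the first condition forces the $\kappa_j$ to be real. List them in increasing order, with gaps $2\pi m_1/L$, $2\pi m_2/L$, $2\pi m_3/L$, where $m_1,m_2,m_3\in\mathbb N^*$. The first condition then says
\[
(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=\frac{\pi}{2L}\big(-\mathfrak a-2m_1,\ -\mathfrak a+2m_1,\ \mathfrak a-2m_3,\ \mathfrak a+2m_3\big).
\]
The second becomes $L^2=\pi^2\Delta/2$. Given this, the third becomes $n^2=-\Pi/(8\Delta)$. Finally,
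\[
\Pi=(\mathfrak a+2m_1)(\mathfrak a+2m_3)\big(4m_2^2-(m_1-m_3)^2\big),
\]
so the third condition forces $|m_1-m_3|>2m_2$. These are the conditions in \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:obs}]
Let $L\notin\mathcal R$. By Lemmas~\ref{le:eig} and~\ref{le:ode}, $\|S_n(T)\|<1$ for every $n$. By Lemma~\ref{le:compact}, $\|S_n(T)\|\to0$ as $n\to\infty$. So $\|S(T)\|<1$ by \eqref{eq:sup}.

Let $L\in\mathcal R$. By Lemma~\ref{le:ode}, \eqref{eq:specp} has a solution $p\neq0$ for some $n$ and $\lambda$, and $\re\lambda=0$ by \eqref{eq:energy}. Take $z=p\varphi_n$, for which $S(t)z=e^{\lambda t}z$.
\end{proof}

\subsection{Observation by the Neumann trace alone}
Here $\alpha=0$, and $c,C$ denote positive constants that depend only on $L$.

\begin{proposition}\label{pr:quasi}
Let $L>0$. There are real functions $p_n\in D\cap C^\infty([0,L])$, $n\geq1$, with $\|p_n\|=1$, such that for all $T>0$
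\begin{gather}
\|S_n(T)p_n\|\le e^{-cn^{3/2}T}+Ce^{-c\sqrt n},\label{eq:q1}\\
\Big(\int_0^\infty\big|\big(S_n(t)p_n\big)'(0)\big|^2dt\Big)^{1/2}\le Ce^{-c\sqrt n}.\label{eq:q2}
\end{gather}
For each $k$, the norm $\|p_n\|_{C^k}$ grows at most polynomially in $n$.
\end{proposition}

\begin{proof}
\emph{First step: an eigenfunction on the half-line.} Define $a,b,\sigma>0$, depending on $n$, by
\[
21a^4+3a^2=\mu_n,\qquad b^2=6a^2+1,\qquad\sigma=20a^3+2a .
\]
Then $a$ and $b$ are comparable to $\sqrt n$, and $\sigma$ is comparable to $n^{3/2}$. Expanding the product shows that
\[
r^4+r^2-\sigma r-\mu_n=(r-3a)(r+a)\big((r+a)^2+b^2\big).
\]
For exponentially decaying functions on $[0,\infty)$, put
\[
\mathcal L\psi=\sigma\psi-\psi'-\psi'''-\mu_n\int_x^\infty\psi(s)\,ds .
\]
If $\re r<0$, then $\mathcal Le^{rx}=-r^{-1}(r^4+r^2-\sigma r-\mu_n)e^{rx}$. This vanishes for $r=-a$ and $r=-a\pm ib$. Therefore
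\[
\phi(x)=e^{-ax}(1-\cos bx)\quad\text{satisfies}\quad\mathcal L\phi=0,\qquad\phi(0)=\phi'(0)=0 .
\]

\emph{Second step: truncation.} Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,L/2]$ and $\chi=0$ on $[3L/4,\infty)$. Set $p_n=\chi\phi/\|\chi\phi\|$. Then $p_n\in D$ and $p_n'(0)=0$. By the substitution $\xi=ax$ and dominated convergence,
\[
a\|\chi\phi\|^2\longrightarrow\int_0^\infty e^{-2\xi}\big(1-\cos(\sqrt6\,\xi)\big)^2d\xi>0\qquad(n\to\infty).
\]
Thus $\|\chi\phi\|\ge cn^{-1/4}$, which gives the assertion on $\|p_n\|_{C^k}$.

On $(0,L)$ we have
\[
(A_n+\sigma)(\chi\phi)=\mathcal L(\chi\phi)=\mathcal L\big((\chi-1)\phi\big).
\]
The function $(\chi-1)\phi$ vanishes on $[0,L/2]$, and for $0\le j\le3$ its $j$-th derivative is bounded by $Ca^je^{-ax}$. So the right-hand side is bounded by $Ca^3e^{-aL/2}$. Hence $f=(A_n+\sigma)p_n$ satisfies
\[
\varepsilon:=\|f\|/\sigma\le Ce^{-c\sqrt n}.
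\]

\emph{Third step: comparison.} The function $d(t)=S_n(t)p_n-e^{-\sigma t}p_n$ is a classical solution of
\[
d_t=A_nd+e^{-\sigma t}f,\qquad d|_{t=0}=0 .
\]
Duhamel's formula gives $\|d(t)\|\le\varepsilon$, which proves \eqref{eq:q1}. By \eqref{eq:energy},
\[
\partial_t\|d(t)\|^2+|d_x(0,t)|^2\le2e^{-\sigma t}\|f\|\,\|d(t)\|\le2\sigma e^{-\sigma t}\varepsilon^2 .
\]
So $\int_0^\infty|d_x(0,t)|^2dt\le2\varepsilon^2$. Since $p_n'(0)=0$, we have $d_x(0,t)=(S_n(t)p_n)'(0)$, and \eqref{eq:q2} follows.
\end{proof}

\section{Control results for the KP-II equation}\label{sec:control}

\subsection{Boundary controllability}
In both proofs, $S$ is the semigroup with $\alpha=0$.

\begin{proof}[Proof of Theorem~\ref{th:one}]
With $p_n$ from Proposition~\ref{pr:quasi}, put
\[
\theta_n(x,y)=p_n(L-x)\varphi_n(y),\qquad u_*=\sum_{n\ge1}e^{-n^{1/3}}\theta_n .
\]
The functions $\theta_n\in R\mathcal D$ are orthonormal, and each of their $C^k$ norms grows at most polynomially. So $u_*$ is real, belongs to $C^\infty(\overline\Omega)$, and vanishes on $\partial\Omega$.

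Let $u$ solve \eqref{eq:KP} with $g=0$. Take $\tau=T$ and $\theta_0=\theta_n$ in \eqref{eq:transp}. Only the first component of $\Psi\theta_n$ appears. By \eqref{eq:adj}, \eqref{eq:q1} and \eqref{eq:q2},
\[
|\langle u(T),\theta_n\rangle|\le e^{-cn^{3/2}T}\|u_0\|+Ce^{-c\sqrt n}\big(\|u_0\|+\|h\|_{L^2}\big).
\]
For large $n$, this is smaller than $e^{-n^{1/3}}=\langle u_*,\theta_n\rangle$. Hence $u(T)\ne u_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $L\notin\mathcal R$. By Theorem~\ref{th:obs}, the series
\[
\theta_0=\sum_{k\ge0}\big(S(T)S(T)^*\big)^k\big(u_T-S(T)u_0\big)
\]
converges in $L^2(\Omega)$. Choose $F=(h,g)$ by $F(t)=(\Psi\theta_0)(T-t)$. Then $F_T=\mathbf 1_{(0,T)}\Psi\theta_0$, so \eqref{eq:sol} and \eqref{eq:gram} give
\[
u(T)=S(T)u_0+\big(I-S(T)S(T)^*\big)\theta_0=u_T .
\]

Let $L\in\mathcal R$, and take $z$ from Theorem~\ref{th:obs}. By \eqref{eq:adj} and \eqref{eq:trace}, $\Psi Rz=0$. By \eqref{eq:sol}, every state reached from $u_0=0$ is orthogonal to $Rz$. So $Rz$ cannot be reached from $0$.
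\end{proof}

\subsection{Boundary stabilization}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
If $L\notin\mathcal R$, Theorem~\ref{th:obs} gives $\omega>0$ with $\|S(1)\|^2\le e^{-\omega}$. Hence
\[
E(t)\le e^{-\omega\lfloor t\rfloor}E(0)\le e^{\omega}e^{-\omega t}E(0).
\]
If $L\in\mathcal R$, the solution $S(t)z$ has constant positive energy.
\end{proof}

\section{Final remarks}\label{sec:final}

\subsection{The range of the gain}
The introduction of \cite{CGM1} allows $|\alpha|=1$, although the proofs there assume $|\alpha|<1$. For $|\alpha|=1$, uniform exponential decay fails at every length. In this case $B=-\partial_x-\partial_x^3$ is skew-symmetric on $D$. The Fredholm argument of Lemma~\ref{le:gen} shows that $I\pm B$ are onto, so $B$ is skew-adjoint with compact resolvent. Let $e_k$ be an orthonormal basis with $Be_k=i\omega_ke_k$. By Duhamel's formula and the compactness of $J$,
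\[
\|S_1(t)e_k-e^{i\omega_kt}e_k\|\le t\mu_1\|Je_k\|\longrightarrow0\qquad(k\to\infty).
\]
Hence $\|S(t)\|=1$ for all $t\geq0$.

\subsection{An explicit decay rate}
Let $|\alpha|<1$ and $L<2\sqrt3\,\pi$, so that
\[
\beta=\max\big\{3\pi^2/L^2,\ 2\sqrt3\,\pi/L\big\}-1>0 .
\]
Poincar\'e's inequality and \eqref{eq:interp} give $3\|p'\|^2+\mu_n\|Jp\|^2-\|p\|^2\ge\beta\|p\|^2$ for all $p\in D$ and $n\ge1$. Let $\gamma>0$ satisfy $\alpha^2(1+\gamma L)\le1$, and take $w=1+\gamma x$ in \eqref{eq:mult}. On each mode, $V=\langle p,wp\rangle$ satisfies $V'\le-\gamma\beta V/(1+\gamma L)$. Summing over the modes gives
\[
E(t)\le(1+\gamma L)\,e^{-\gamma\beta t/(1+\gamma L)}E(0).
\]
This is the Lyapunov argument of \cite[Theorem~1.3]{CGM1} with better constants. It contains that theorem, which assumes $L<\sqrt3$.

\subsection{Open issues}
Theorem~\ref{th:one} concerns exact controllability only. We have not determined the lengths for which the one-input system is approximately controllable or null controllable. The relevant spectral problem is \eqref{eq:specp} without the condition $Jp(0)=0$, and Lemma~\ref{le:ode} does not apply to it. The nonlinear equation is not treated here.

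\end{document}
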